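# Signed Followon Traces and the Minimax Rate of Emphatic Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic Temporal Difference (TD) methods stabilize off-policy learning by weighting updates with a followon trace. Truncating the trace makes its variance finite. However, the required length grows with the horizon $H=1/(1-\gamma)$, and the variance grows exponentially with the length. We determine how much of this cost is necessary. We replace the geometric coefficients of the trace by signed coefficients, chosen from a convex set $E\subset\mathbb C$ that contains the modes of the target chain. After $T$ steps, the resulting algorithm learns the emphatic fixed point with mean squared error $O(T^{-\omega})$, where $\omega$ is a harmonic measure determined by $E$. For every $E$, no estimator improves on this by more than logarithmic factors. For reversible target chains, the logarithm of the sample complexity is then proportional to $\sqrt H$ instead of $H$. No nonnegative trace built from importance sampling ratios achieves this, even with two states. The same exponent governs off-policy policy selection.

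## 1. Introduction

An off-policy learner evaluates a target policy from data generated by a different behavior policy. With function approximation and bootstrapping, the mismatch between the two can make TD learning diverge. Emphatic TD (Sutton et al., 2016) corrects the mismatch with the *followon trace*, a discounted sum of products of importance sampling ratios. It converges with arbitrary linear features (Yu, 2015) and needs neither a model nor a second function approximator.

The trace can have infinite variance. Zhang and Whiteson (2022) keep only its most recent terms. They prove that a sufficiently long truncation preserves stability, and they give a finite sample analysis. Two problems remain.

1. Their truncation length is of order $H$, up to logarithms, so the variance can be exponential in $H$. Can a much shorter trace do the same work?
2. What is the best rate at which *any* method can learn the emphatic solution, and which property of the dynamics decides it?

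We answer both by viewing a truncated trace as a polynomial. Its bias is an approximation error on the modes of the target chain. Its variance is controlled by its size on a circle whose radius measures how far the policies differ. Trading one against the other is a problem in potential theory.

We make three contributions. First, we introduce Filtered Emphatic TD and prove that its mean squared error is $O(T^{-\omega})$, with constants that do not depend on the number of states. Second, we prove a lower bound with the same exponent for all estimators. Third, we evaluate $\omega$ for natural classes of dynamics and show that negative weights are needed for the improvement. For a fixed overlap between the policies, the orders are as follows.

| Target chain | Order of $1/\omega$ |
|---|---|
| Arbitrary | $H$ |
| Irreversibility $\sigma$ | $\sqrt H+\sigma H$ |
| Reversible | $\sqrt H$ |
| Moves with probability $1/H$ per step | $\ln H$ |

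Accuracy $\epsilon$ takes $\epsilon^{-2/\omega+o(1)}$ samples, so these gains are in the exponent of the sample complexity.

## 2. Background

We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a polynomial $q$ and a set $E\subset\mathbb C$, let $\|q\|_E\doteq\sup_{z\in E}|q(z)|$.

Consider a finite Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$ and an arbitrary initial state. At time $t$, the agent draws $A_t\sim\mu(\cdot|S_t)$. The pair $(R_{t+1},S_{t+1})$ is then drawn from a law depending on $(S_t,A_t)$, with $|R_{t+1}|\le1$. The target policy $\pi$ has state transition matrix $P_\pi$, mean reward vector $r_\pi$ and value function $v_\pi$. The behavior chain $P_\mu$ has stationary distribution $d_\mu$.

Let $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$ and $\rho_{j:k}\doteq\rho_j\cdots\rho_k$, with empty products equal to one. States have features $x(s)\in\mathbb R^K$, which form the rows of $X$, and an interest $\iota(s)\in[0,1]$. We write $x_t\doteq x(S_t)$, $\iota_t\doteq\iota(S_t)$ and $d(s)\doteq d_\mu(s)\iota(s)$.

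Emphatic TD multiplies the off-policy TD update by $\sum_{j=0}^t\gamma^j\rho_{t-j:t-1}\iota_{t-j}$. In the long run, this weights the states by
$$f\doteq(I-\gamma P_\pi^\top)^{-1}d .$$
The algorithm converges to the *emphatic fixed point*
$$w_*\doteq-A^{-1}b,\qquad A\doteq X^\top \mathrm{diag}(f)(\gamma P_\pi-I)X,\qquad b\doteq X^\top\mathrm{diag}(f)\,r_\pi .$$
Its value error is bounded by a multiple of the best error the features allow in the $f$-weighted norm (Hallak et al., 2016). When $x\equiv1$ and $\iota\equiv1$, we have $w_*=d_\mu^\top v_\pi$. Learning $w_*$ therefore includes estimating the value of a policy.

## 3. Open Problems after Truncation

Suppose each ratio has conditional second moment at most $L^2$. Dropping the terms with $j>n$ changes $f$ by order $\gamma^n$ and leaves a variance of order up to $(\gamma L)^{2n}$. When $\gamma L\le1$, this variance is harmless. **We assume $\gamma L>1$ throughout.** For example, a deterministic target and a uniform behavior over two actions give $L^2=2$, so the assumption holds once $\gamma>0.71$.

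Balancing squared bias against variance gives a mean squared error of order
$$T^{-\omega_0},\qquad \omega_0\doteq\frac{\ln(1/\gamma)}{\ln L}\approx\frac1{H\ln L}. \tag{1}$$
Other ways to control the variance include a smaller decay rate (Hallak et al., 2016), clipped ratios (Jiang et al., 2021) and periodic restarts (Guan et al., 2022). All of them keep the trace nonnegative.

The exponent in (1) may look unavoidable, because an action taken $H$ steps ago still affects $f$. In a related average-reward problem, Hu and Wager (2023) prove that truncated importance weighting is minimax optimal under mixing and overlap alone. But a trace need not observe a lag in order to account for it. If the target dynamics do not oscillate persistently, long lags can be extrapolated from short ones. The next two sections find the limit of such extrapolation.

## 4. Prediction: Filtered Emphatic TD

A *filter* is a real polynomial $c(z)=\sum_{j=0}^nc_jz^j$. It defines the trace
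$$F_t\doteq\sum_{j=0}^{\min(n,t)}c_j\,\rho_{t-j:t-1}\,\iota_{t-j}, \tag{2}$$
which may be negative. The choice $c_j=\gamma^j$ is the truncated trace of Zhang and Whiteson (2022). Let $\Pi_D$ be the projection onto the ball of radius $D\doteq5H/\lambda$, where $\lambda$ is given in Assumption 4.3.

> **Algorithm 1: Projected Filtered Emphatic TD**
>
> Set $w_0=0$. For $t=0,\dots,T-1$:
> 1. Draw $A_t\sim\mu(\cdot|S_t)$ and observe $R_{t+1},S_{t+1}$.
> 2. Compute $F_t$ from (2) and set $\alpha_t=4/(\lambda(t+2))$.
> 3. Set $w_{t+1}=\Pi_D\big(w_t+\alpha_tF_t\rho_t(R_{t+1}+\gamma x_{t+1}^\top w_t-x_t^\top w_t)x_t\big)$.

Each step takes $O(K+n)$ time and memory. Our first three assumptions are quantitative forms of ergodicity, action coverage and linear independence.

**Assumption 4.1.** $\sum_{u\ge0}\max_s\|P_\mu^u(s,\cdot)-d_\mu\|_1\le\tau$.

**Assumption 4.2.** $\pi(a|s)>0$ implies $\mu(a|s)>0$, and $\sum_a\pi(a|s)^2/\mu(a|s)\le L^2$ for all $s$.

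**Assumption 4.3.** $\|x(s)\|\le1$ for all $s$, and $X^\top\mathrm{diag}(d)X\succeq\lambda I$ for some $\lambda>0$.

The fourth describes the target dynamics. A *shape* is a compact convex subset $E$ of the closed unit disk that is symmetric under conjugation and contains $[1-\ell,1]$ for some $\ell\in(0,1]$.

**Assumption 4.4.** $E$ is a shape, and $\|q(P_\pi^\top)d\|_1\le B\|q\|_E$ for every real polynomial $q$.

Informally, the target chain started from $d$ evolves as a superposition of modes $z^t$ with $z\in E$ and total amplitude at most $B$. Section 6 shows that every irreducible chain satisfies this assumption, and gives explicit choices of $E$ and $B$.

Set $\kappa\doteq(L+1)/(L-1)$. The letter $C$ denotes a quantity, possibly changing from line to line, that is bounded by a fixed polynomial in
$$H,\quad L,\quad 1/(\gamma L-1),\quad B,\quad \tau,\quad 1/\lambda,\quad 1/\ell .$$

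We measure a filter by its residual and its size:
$$q_c(z)\doteq1-(1-\gamma z)c(z),\qquad N(c)\doteq\Big(\sum_j|c_j|^2L^{2j}\Big)^{1/2}.$$
The size $N(c)$ is the root mean square of $c$ on the circle $|z|=L$. Let $f_c\doteq c(P_\pi^\top)d$, and define $A_c,b_c$ as $A,b$ with $f_c$ in place of $f$. The residual controls stability and bias, and the size controls variance.

**Lemma 1.** *Let Assumptions 4.3 and 4.4 hold. Then $\|w_*\|\le2H/\lambda$. If*
$$HB\|q_c\|_E\le\lambda/8, \tag{3}$$
*then $w^\top A_cw\le-\frac\lambda4\|w\|^2$ for all $w$, and $w_c\doteq-A_c^{-1}b_c$ satisfies*
$$\|w_c-w_*\|\le20H^2B\|q_c\|_E/\lambda^2,\qquad\|w_c\|\le D .$$

**Lemma 2.** *Under Assumption 4.2, $\mathbb E[F_t^2]\le\kappa N(c)^2$.*

The proofs are in Sections B.1 and B.2. They lead to a finite sample bound for every filter.

**Theorem 3.** *Let Assumptions 4.1–4.4 hold, and set $G\doteq3L\kappa^2(\tau+2)(1+N(c))$. For every $T\ge1$, Algorithm 1 satisfies*
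$$\big(\mathbb E\|w_T-w_*\|^2\big)^{1/2}\le\frac H{\lambda^2}\Big(56HB\|q_c\|_E+\frac{120G}{\sqrt T}\Big).$$

The proof is in Section B.3.

Every residual equals one at $z_0\doteq1/\gamma$. We therefore want a polynomial that equals one at $z_0$, is small on $E$, and is not too large on the circle $|z|=L$. Let
$$\Omega\doteq\{|z|<L\}\setminus E .$$
Let $\omega_E$ be the harmonic function on $\Omega$ with boundary values $0$ on $E$ and $1$ on the circle. Define
$$\omega\doteq\omega_E(1/\gamma)\in(0,1).$$
Equivalently, $\omega$ is the probability that planar Brownian motion started at $1/\gamma$ reaches the circle before it reaches $E$.

**Lemma 4.** *For every shape $E$ and every $\varepsilon\in(0,1]$, there is a filter of degree at most $C\ln(2/\varepsilon)$ with*
$$\|q_c\|_E\le C\varepsilon^{\omega},\qquad N(c)\le C\varepsilon^{\omega-1}.$$

Section B.4 constructs the filter. It can also be obtained by minimizing the convex function $\|q_c\|_E+\varepsilon N(c)$ over the coefficients, which requires no data. Taking $\varepsilon=T^{-1/2}$ in Theorem 3 gives our upper bound.

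**Theorem 5.** *Let Assumptions 4.1–4.4 hold. With a filter of degree at most $C\ln(2T)$ that depends only on $E,\gamma,L$ and $T$, Algorithm 1 satisfies*
$$\mathbb E\|w_T-w_*\|^2\le C\,T^{-\omega}.$$

The shape need not be known exactly.

**Corollary 6.** *Let $E_1\subset\dots\subset E_m$ be shapes with exponents $\omega_1,\dots,\omega_m$. Let Assumptions 4.1–4.3 hold, and let Assumption 4.4 hold for an unknown $E_k$ with a known $B$. For every $\delta\in(0,1)$, there is an estimate $\hat w$, computed from $T$ transitions without knowledge of $k$, such that with probability at least $1-\delta$,*
$$\|\hat w-w_*\|\le C\big(\ln(2m/\delta)/T\big)^{\omega_k/2}.$$

Here $C$ uses the value of $\ell$ for $E_1$. The proof is in Section B.5.

## 5. Prediction: A Matching Lower Bound

Filters form a small family of methods. A competing estimator could fit a model, learn the emphasis, or use any nonlinear function of the trajectory. None of these improves the exponent.

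**Theorem 7.** *Let $E$ be any shape, and let $T^{(1-\omega)/2}\ge24\kappa L^3$. Consider any estimator $\hat w$ that knows both policies and observes the states, actions and rewards of $T$ transitions. There is a finite MDP with $x\equiv1$ and $\iota\equiv1$ such that:*

*(i) Assumptions 4.1–4.4 hold with $\lambda=1$, $B=2$ and $\tau=2L^2/(L^2-1)$;*

*(ii) $P_\pi$ is irreducible, and its stationary distribution $\nu$ satisfies $\frac12\nu\le d_\mu\le\frac32\nu$;*

*(iii)* $$\Pr\Big(|\hat w-w_*|\ge\frac{T^{-\omega/2}}{C\ln T}\Big)\ge\frac14 .$$

The proof is in Section B.6. It shows that no filter beats Lemma 4, and converts the dual certificate of this fact into two MDPs that the data cannot distinguish.

Consider the class of all finite MDPs satisfying Assumptions 4.1–4.4, with $\lambda\le1$ and with $B,\tau$ at least as large as in (i). Theorems 5 and 7 give
$$\frac{T^{-\omega}}{C\ln^2T}\ \le\ \inf_{\hat w}\ \sup_{\text{MDPs}}\ \mathbb E\|\hat w-w_*\|^2\ \le\ C\,T^{-\omega}. \tag{4}$$
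The number of states is unrestricted, as is appropriate for function approximation. By (ii), poor state coverage is not the source of the difficulty.

For the unit disk, $\omega_E(z)=\ln|z|/\ln L$, so $\omega=\omega_0$. Plain truncation is thus optimal when nothing is known about the dynamics. By the strong maximum principle, every smaller shape has $\omega>\omega_0$.

## 6. Prediction: Reversibility and the Effective Horizon

Let $P$ be an irreducible stochastic matrix with stationary distribution $\nu$. Its time reversal is $P^*(s,s')\doteq\nu(s')P(s',s)/\nu(s)$. Define its *irreversibility* $\sigma(P)$ by
$$\sigma(P)^2\doteq\max_s\sum_{s'}\frac{(P(s,s')-P^*(s,s'))^2}{P(s,s')+P^*(s,s')},$$
with $0/0=0$. It vanishes exactly when $P$ is reversible. Examples include birth–death queues, random walks on undirected graphs and Metropolis dynamics.

The *numerical range* of $P$ is $W(P)\doteq\{\langle Py,y\rangle_\nu:\|y\|_\nu=1\}$, where $y$ ranges over complex functions in $L^2(\nu)$. For $h\in(0,1]$ and $\sigma\in[0,1]$, define the ellipse
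$$E_{h,\sigma}\doteq\{1-h+h(u+i\sigma v):u^2+v^2\le1\}.$$

**Lemma 8.** *Let $P_\pi$ be irreducible with stationary distribution $\nu$.*

*(i) Assumption 4.4 holds for every shape $E\supset W(P_\pi)$, with $B=3\big(\sum_sd(s)^2/\nu(s)\big)^{1/2}$.*

*(ii) If $P_\pi=(1-h)I+hP$ with $P$ stochastic, then $W(P_\pi)\subset E_{h,\sigma}$ for $\sigma=\min\{\sigma(P),1\}$.*

**Theorem 9.** *Let $H\ge2$ and $hH\ge1$. For $E=E_{h,\sigma}$,*
$$\frac1\omega\asymp\ln\frac2h\cdot\big(\sqrt{hH}+\sigma hH\big),$$
*with constants depending only on $L$. For $h=1$, the MDP in Theorem 7 can be chosen with $\sigma(P_\pi)\le\sqrt2\,\sigma$. In particular, it can be chosen reversible when $\sigma=0$.*

The proofs are in Sections B.7 and B.8. The behavior chain need not be reversible. The constant $B$ is large when the interest lies on states that the target policy rarely occupies, and $\ln B$ then enters the logarithm of the sample complexity.

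To compare sample sizes, fix $L,B,\tau,\lambda$ as in (4), let $H$ grow, and ask for error $H^{-a}$ with $a$ a sufficiently large constant. Arbitrary chains need $\exp(\Theta(H\ln H))$ transitions. Reversible chains need $\exp(\Theta(\sqrt H\ln H))$. For chains that move with probability $1/H$ per step, $\exp(O(\ln^2H))$ transitions suffice.

For reversible chains there is also a simple explicit filter. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and take
$$c(z)=\frac{1-\mathsf T_n(z)/\mathsf T_n(1/\gamma)}{1-\gamma z}. \tag{5}$$
Since $\cosh\sqrt{2/H}\le e^{1/H}\le1/\gamma$, we have $\|q_c\|_{[-1,1]}\le2e^{-n\sqrt{2/H}}$. The stability condition (3) therefore holds once
$$n\ge\sqrt{H/2}\,\ln(16HB/\lambda).$$
On the circle $|z|=L$ we have $|\mathsf T_n|\le(3L)^n$, so $N(c)\le2(3L)^n/(\gamma L-1)$.

No nonnegative trace built from the ratios can match this, whatever its length.

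**Proposition 10.** *Let $\gamma\ge2/3$. There is a two-state problem with a reversible target chain, one feature and $\iota\equiv1$ that satisfies Assumptions 4.1–4.4 with $E=[-1,1]$, $B=5$, $\lambda=1/4$ and $\tau=2L^2/(L^2-1)$, and has the following property. In stationarity, let $F_t$ be any nonnegative function of $(\rho_{t-1},\rho_{t-2},\dots)$ with $0<\mathbb E F_t<\infty$. If the expected TD update weighted by $F_t$ is stable, then*
$$\frac{\mathbb E F_t^2}{(\mathbb E F_t)^2}\ge\frac12L^{(H-1)/18}.$$

The proof is in Section B.9. On the same problem, the filter (5) is stable and this ratio is $\exp(O(\sqrt H\ln H))$.

## 7. Control: Off-Policy Policy Selection

The behavior stream can be reused for many target policies. Let $\mathcal P$ be a finite set of policies, let $\iota\equiv1$, and let $J(\pi)\doteq d_\mu^\top v_\pi$.

**Corollary 11.** *Let Assumption 4.1 hold, and let every $\pi\in\mathcal P$ satisfy Assumptions 4.2 and 4.4. From $T$ transitions, one can select $\hat\pi\in\mathcal P$ such that with probability at least $1-\delta$,*
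$$\max_{\pi\in\mathcal P}J(\pi)-J(\hat\pi)\le C\big(\ln(2|\mathcal P|/\delta)/T\big)^{\omega/2}.$$
*Conversely, let $0\in E$ and $L^2\ge2$, and let $T,B,\tau$ be as in Theorem 7. For every selection rule, there is such a problem with two policies on which it loses at least $T^{-\omega/2}/(C\ln T)$ with probability at least $1/4$.*

The proof is in Section B.10.

## 8. Related Work

The closest results are the truncated trace of Zhang and Whiteson (2022), the restarted trace of Guan et al. (2022), and the minimax theorem of Hu and Wager (2023). The disk case of (4) is a discounted counterpart of the last of these. To our knowledge, the characterization for general shapes and the improved dependence on the horizon are new.

Sekhari et al. (2021) extrapolate short-horizon importance sampling estimates in low-rank MDPs, using the autoregression that low rank implies. We assume no bound on the rank. Signed corrections also occur in expansions around the behavior policy (Tang et al., 2020; Farias et al., 2022; Johari et al., 2025), whose bias is small when the two policies or their transition kernels are close. Other methods obtain faster rates from a function class for the density ratio (Liu et al., 2018; van der Laan and Kallus, 2026), or from a realizable value function and a coverage condition (Amortila et al., 2026). We make no realizability assumption.

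Several of our tools are borrowed. Chebyshev acceleration is classical (Golub and Varga, 1961), and its form for reversible chains goes back to Carne (1985). Goyal and Grand-Clément (2023) and Akian et al. (2022) use reversibility or spectral conditions to accelerate value iteration with a known model. Their cost is the number of iterations. Ours is the sampling variance, which is why the circle $|z|=L$ appears.

The construction in Lemma 4 adapts the Faber construction for two sets, due to Ganelius (see Rubin et al., 2022), and the convexity argument of Kövari and Pommerenke (1967). The duality between linear estimators and two-point lower bounds is developed by Donoho and Liu (1991) and Polyanskiy and Wu (2019). Its combination with complex analysis also appears in population recovery (Moitra and Saks, 2013). Hiding states by replication follows lower bounds such as that of Jia et al. (2024).

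## 9. Conclusion

We determined the minimax exponent for learning the emphatic fixed point for every convex set of target modes, and attained it with an incremental TD algorithm. Geometric trace coefficients are optimal for unrestricted dynamics. For reversible dynamics, signed coefficients replace the horizon by its square root.

A factor of $\ln^2T$ remains between our bounds. Our control result concerns policy selection under a fixed behavior policy, and it does not cover SARSA with a changing one. We have not tested the filters empirically.

## Appendix A. Results from Complex Analysis

We use the following facts. For A.1 and A.2, see Ransford (1995). For A.3, see Goluzin (1969).

**A.1 (Two constants).** The function $\omega_E$, extended by zero on $E$, is continuous on $\{|z|\le L\}$. If a polynomial satisfies $|q|\le m_0$ on $\partial E$ and $|q|\le m_1$ on $|z|=L$, then $|q(z)|\le m_0^{1-\omega_E(z)}m_1^{\omega_E(z)}$ on $\Omega$.

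**A.2 (Harnack).** If $u$ is positive and harmonic on $\{|z-z_0|<r\}$ and $|z-z_0|=s<r$, then $u(z)\le u(z_0)(r+s)/(r-s)$.

**A.3 (Ring domains).** A doubly connected domain bounded by two disjoint Jordan curves maps conformally onto an annulus $\{1<|w|<M\}$. The map extends continuously to the boundary and can be chosen to send the inner curve to $|w|=1$. If one ring domain lies in another and separates its boundary components, the first has the smaller or equal $M$.

**A.4 (Crouzeix and Palencia, 2017).** For an operator $P$ on a finite-dimensional Hilbert space and a polynomial $q$, the operator norm of $q(P)$ is at most $(1+\sqrt2)\|q\|_{W(P)}$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

For a real vector $y$, the inequality $y(s)y(s')\le\frac12(y(s)^2+y(s')^2)$ gives
$$y^\top\mathrm{diag}(f)(I-\gamma P_\pi)y\ge\frac12\sum_s\big((1-\gamma)f+f-\gamma P_\pi^\top f\big)(s)\,y(s)^2\ge\frac12\sum_sd(s)y(s)^2 .$$
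Hence $w^\top Aw\le-\frac\lambda2\|w\|^2$. Since $\|b\|\le\|f\|_1\le H$, we get $\|w_*\|\le2H/\lambda$.

Next, $f-f_c=(I-\gamma P_\pi^\top)^{-1}q_c(P_\pi^\top)d$, so
$$\Delta\doteq\|f-f_c\|_1\le HB\|q_c\|_E .$$
We have $\|A_c-A\|\le2\Delta$ and $\|b_c-b\|\le\Delta$. Under (3), this gives $w^\top A_cw\le-\frac\lambda4\|w\|^2$.

Finally, $A_c(w_*-w_c)=(A_c-A)w_*+b_c-b$. Using $\lambda\le1$,
$$\|w_c-w_*\|\le\frac4\lambda\Big(\frac{4H}\lambda+1\Big)\Delta\le\frac{20H\Delta}{\lambda^2}\le\frac{2.5H}\lambda .$$
This proves both remaining claims. ∎

### B.2 Proof of Lemma 2

Let $\mathcal F_t$ be generated by the trajectory up to $S_t$, including $R_t$. Then $\mathbb E[\rho_t|\mathcal F_t]=1$ and $\mathbb E[\rho_t^2|\mathcal F_t]\le L^2$. Conditioning backward in time gives, for $j,k\le t$,
$$\mathbb E[\rho_{t-j:t-1}\rho_{t-k:t-1}]\le L^{2\min(j,k)}.$$
For nonnegative numbers $a_j$, it follows that
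$$\mathbb E\Big(\sum_{j\le t}a_j\rho_{t-j:t-1}\Big)^2\le\sum_{j,k}(a_jL^j)(a_kL^k)L^{-|j-k|}\le\kappa\sum_ja_j^2L^{2j}, \tag{6}$$
because $\sum_{k\in\mathbb Z}L^{-|k|}=\kappa$. Take $a_j=|c_j|$. ∎

### B.3 Proof of Theorem 3

If (3) fails, the claim follows from $\|w_T-w_*\|\le7H/\lambda$. Assume (3). We handle the dependent noise through a Poisson equation, as in Benveniste et al. (1990).

**Noise.** Define the $K\times(K+1)$ matrices
$$Z_t\doteq x_t\,(\gamma x_{t+1}^\top-x_t^\top,\ R_{t+1}),\qquad Y_t\doteq F_t\rho_tZ_t,\qquad g(s)\doteq\mathbb E[\rho_tZ_t|S_t=s].$$
Both $Z_t$ and $g(s)$ have norm at most $3$. Lemma 2 gives $\mathbb E\|Y_t\|^2\le G^2$. Put
$$\bar Y\doteq(A_c,b_c)=\sum_jc_j\bar Y_j,\qquad \bar Y_j\doteq\sum_sd(s)(P_\pi^jg)(s),$$
and let
$$U_t\doteq\sum_{u\ge0}\big(\mathbb E[Y_{t+u}|\mathcal F_t]-\bar Y\big).$$

Consider the coefficient of $c_j$ in $\mathbb E[Y_{t+u}|\mathcal F_t]$.

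- For $u\ge j$, it equals $\big(P_\mu^{u-j}(\iota P_\pi^jg)\big)(S_t)$. By Assumption 4.1, its distances from $\bar Y_j$ sum over these $u$ to at most $3\tau$.
- For $u<j$, it is zero if $t+u<j$. Otherwise it equals $\iota_{t+u-j}\,\rho_{t+u-j:t-1}\,(P_\pi^ug)(S_t)$.

Since $\|\bar Y_j\|\le3$, the series converges and
$$\|U_t\|\le3\sum_j|c_j|(\tau+j)+3\sum_{u\ge0}\sum_{k=1}^t|c_{k+u}|\,\rho_{t-k:t-1}.$$
We have $|c_j|\le N(c)L^{-j}$, so the first sum is at most $(\tau\kappa+\kappa^2)N(c)$. By (6), the inner sum in the second term has root mean square at most $\sqrt\kappa L^{-u}N(c)$. Thus $\mathbb E\|U_t\|^2\le G^2$. By construction,
$$\mathbb E[Y_t-\bar Y|\mathcal F_t]=U_t-\mathbb E[U_{t+1}|\mathcal F_t]. \tag{7}$$

**Recursion.** Let $e_t\doteq w_t-w_c$, $\tilde w_t\doteq(w_t^\top,1)^\top$ and $\psi_t\doteq e_t\tilde w_t^\top$. The update direction is $Y_t\tilde w_t$. Both $e_t$ and $\tilde w_t$ have norm at most $2D$. Since the projection is nonexpansive,
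$$\|\psi_t\|\le4D^2,\qquad\|\psi_{t+1}-\psi_t\|\le4D\|w_{t+1}-w_t\|\le8D^2\alpha_t\|Y_t\|.$$
Let $a_t\doteq\mathbb E\langle U_t,\psi_t\rangle$, so $|a_t|\le4D^2G$. By (7) and Cauchy–Schwarz,
$$\mathbb E\langle Y_t-\bar Y,\psi_t\rangle=a_t-a_{t+1}+\mathbb E\langle U_{t+1},\psi_{t+1}-\psi_t\rangle\le a_t-a_{t+1}+8D^2G^2\alpha_t .$$

Write $m\doteq\lambda/4$ and $V_t\doteq\mathbb E\|e_t\|^2$. Lemma 1 gives $\langle\bar Y,\psi_t\rangle=e_t^\top A_ce_t\le-m\|e_t\|^2$, and it places $w_c$ in the projection ball. Expanding the squared error gives
$$V_{t+1}\le(1-2m\alpha_t)V_t+2\alpha_t(a_t-a_{t+1})+20D^2G^2\alpha_t^2 .$$
Here $1-2m\alpha_t=t/(t+2)$. Multiply by $(t+1)(t+2)$ and sum over $t<T$:
$$T(T+1)V_T\le\frac2m\Big(\sum_{t<T}a_t-Ta_T\Big)+\frac{20TD^2G^2}{m^2}\le\frac{36TD^2G^2}{m^2}.$$
The last step uses $G\ge m$. Hence $\sqrt{V_T}\le120HG/(\lambda^2\sqrt T)$. Adding the bias from Lemma 1 completes the proof. ∎

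### B.4 Proof of Lemma 4

First suppose that $E$ has nonempty interior. Its boundary is then a convex Jordan curve of length at most $2\pi$. If $\varepsilon^{-\omega}<2(H+1)$, the filter $c=0$ works. Assume otherwise.

Let $\varphi$ map $\Omega$ onto $\{1<|w|<M\}$ as in A.3. Comparing boundary values shows that $|\varphi|=M^{\omega_E}$. The domain $\Omega$ lies between the segment $[1-\ell,1]$ and the confocal ellipse with minor semiaxis $L+1$. Therefore
$$M\le1+4(L+1)/\ell\le C .$$
Choose an integer $k$ with $1/\varepsilon\le M^k\le M/\varepsilon$. For $|\zeta|<L$, define
$$\Phi(\zeta)\doteq\frac1{2\pi i}\oint_{|z|=L}\frac{\varphi(z)^k}{z-\zeta}\,dz=\sum_{j\ge0}\phi_j\zeta^j .$$
Bessel's inequality gives $\sum_j|\phi_j|^2L^{2j}\le M^{2k}$.

**Size on $E$.** For $\zeta$ in the interior of $E$, move the contour to $\partial E$ and write
$$\Phi(\zeta)=\frac1\pi\oint_{\partial E}\varphi^k\,d\arg(z-\zeta)+\frac1{2\pi i}\oint_{\partial E}\frac{\varphi^k\,d\bar z}{\bar z-\bar\zeta}.$$
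By convexity, the argument increases monotonically by $2\pi$. The first term thus has modulus at most $2$.

On $\partial E$ we have $\bar\varphi=1/\varphi$. The second term therefore has the same modulus as
$$\frac1{2\pi i}\oint_{\partial E}\frac{\varphi^{-k}\,dz}{z-\zeta}.$$
Moving this contour back to $|z|=L$ bounds it by $L/(L-1)\le\kappa$. By continuity, $\|\Phi\|_E\le2+\kappa$.

**Size at $z_0$.** Cauchy's formula in $\Omega$ gives
$$|\Phi(z_0)-\varphi(z_0)^k|=\Big|\frac1{2\pi i}\oint_{\partial E}\frac{\varphi^k\,dz}{z-z_0}\Big|\le\frac1{z_0-1}\le H .$$

**Truncation.** Let $\Phi_n$ be the Taylor polynomial of $\Phi$ of degree $n$. On $|\zeta|\le z_0$,
$$|\Phi-\Phi_n|\le\frac{M^k(\gamma L)^{-n}}{\gamma L-1}.$$
This is at most one for some $n\le C\ln(2/\varepsilon)$. For that $n$,
$$|\Phi_n(z_0)|\ge M^{k\omega}-H-1\ge M^{k\omega}/2 .$$

Let $q$ be obtained from $\Phi_n/\Phi_n(z_0)$ by taking the real parts of the coefficients. Since $E$ is symmetric and $z_0$ is real,
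$$q(z_0)=1,\qquad\|q\|_E\le2(3+\kappa)\varepsilon^\omega,\qquad N(q)\le2M^{k(1-\omega)}\le2M\varepsilon^{\omega-1}.$$
Then $c\doteq(1-q)/(1-\gamma z)$ is a real polynomial with residual $q$. On the circle, $|1-\gamma z|\ge\gamma L-1$. Hence $N(c)\le(1+N(q))/(\gamma L-1)$, as required.

**Shapes with empty interior.** Let $E_r$ be the closed $r$-neighborhood of $E$, intersected with the closed unit disk. It is a shape with nonempty interior and the same $\ell$. The maximum principle and A.1 give
$$0\le\omega-\omega_{E_r}(z_0)\le\max_{E_r}\omega_E\to0\qquad(r\to0).$$
Apply the construction to $E_r$, with $r$ so small that $\varepsilon^{\omega_{E_r}(z_0)}\le2\varepsilon^\omega$. The constants do not depend on $r$. ∎

### B.5 Proof of Corollary 6

We combine the confidence boosting of Nemirovski and Yudin (1983) with the selection rule of Lepski (1990). Let $J\doteq\lceil8\ln(2m/\delta)\rceil$. If $T<J$, the estimate $\hat w=0$ suffices. Otherwise, split the trajectory into $J$ blocks of length $\lfloor T/J\rfloor$. For each shape, run Algorithm 1 afresh on each block.

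Fix $j\ge k$. Assumption 4.4 holds for $E_j$, and Theorem 5 holds from every initial state. Conditionally on the past, each block output is therefore within
$$r_j\doteq C(J/T)^{\omega_j/2}$$
of $w_*$ with probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of the outputs have this property, except with probability $e^{-J/8}$.

Let $\hat w_j$ be an output within $2r_j$ of more than half of the outputs, or zero if there is none. With probability at least $1-\delta$, we have $\|\hat w_j-w_*\|\le3r_j$ for all $j\ge k$.

The radii $r_j$ are nondecreasing. Select the smallest $\hat k$ such that $\|\hat w_{\hat k}-\hat w_j\|\le6r_j$ for all $j\ge\hat k$. On the event above, $\hat k\le k$. Hence $\|\hat w_{\hat k}-w_*\|\le9r_k$. ∎

### B.6 Proof of Theorem 7

Set
$$\varepsilon\doteq T^{-1/2},\qquad n\doteq\Big\lceil\frac{\ln(1/\varepsilon)}{\ln L}\Big\rceil,\qquad r_0\doteq\min\{z_0-1,\ L-z_0\},$$
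$$\eta\doteq\frac{r_0}{4Ln},\qquad\xi\doteq\eta\ell,\qquad\Gamma\doteq\frac{\varepsilon^\omega}{3L^3},\qquad\beta\doteq L^{-2}.$$
The hypothesis on $T$ gives $\Gamma\ge8\kappa\varepsilon$. Since $r_0\le(L-1)/2$, we have $n\eta\le1/8$ and $\eta\le(L^2-1)/8$.

Define $\Lambda(z)\doteq(1-\eta)z+\eta(1-\ell)$. This map sends $E$ into $E$ and the disk $|z|\le L$ into itself. Moreover, $|\Lambda(z)|\le1-\xi$ on $E$.

Let $\mathcal Z$ be the set of points $z=re^{2\pi ij/N}\in E$, with $r\in[0,1]$ and integers $j$ and $N\ge2$. It is dense in $E$, because $E$ either has nonempty interior or is a real segment. To each such point, attach the random walk on $\mathbb Z/N$ that adds $j$ with probability $r$ and otherwise jumps to a uniform element. The character $\chi(g)=e^{2\pi ig/N}$ is an eigenfunction of this walk with eigenvalue $z$.

The proof uses only two properties of $\mathcal Z\subset E$: its closure contains $\partial E$, and each of its points is the eigenvalue of a character under a random walk on a finite cyclic group.

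**Step 1: a combination of modes that is nearly invisible at short lags.** We claim that there are finitely many $z_k\in\mathcal Z$, unit complex numbers $u_k$, and positive weights $a_k$ summing to one, such that $m_j\doteq\mathrm{Re}\sum_ka_ku_k\Lambda(z_k)^j$ satisfies
$$|m_j|\le2\varepsilon L^j\quad\text{for all }j\ge0,\qquad\sum_{j\ge0}\gamma^jm_j\ge\Gamma/2. \tag{8}$$

Let $\mathcal K\subset\mathbb R^{n+1}$ be the closed convex hull of the vectors
$$\mathrm{Re}\Big[u\Big(1,\Lambda(z),\dots,\Lambda(z)^{n-1},\frac1{1-\gamma\Lambda(z)}\Big)\Big],\qquad z\in\mathcal Z,\ |u|=1 .$$
It is compact and contains zero. We show that it meets the closed convex set
$$\mathcal B\doteq\{y:|y_j|\le\varepsilon L^j\text{ for }0\le j<n,\ \ y_n\ge\Gamma\}.$$

Suppose it does not. Then some linear functional has a supremum on $\mathcal K$ that is strictly below its infimum on $\mathcal B$. This infimum is positive, so the last coefficient of the functional is positive. Normalize the functional to $y_n-\sum_{j<n}c_jy_j$. The separation reads
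$$\sup_{z\in\mathcal Z}\Big|\frac1{1-\gamma\Lambda(z)}-c(\Lambda(z))\Big|+\varepsilon\sum_j|c_j|L^j<\Gamma .$$
Consequently, the polynomial $q_c\circ\Lambda$ has modulus at most $2\Gamma$ on $\partial E$. On $|z|=L$, its modulus is at most
$$1+(1+L)\Gamma/\varepsilon\le(L+2)\Gamma/\varepsilon .$$
It equals one at $z'\doteq\Lambda^{-1}(z_0)$, and $0<z'-z_0\le2\eta L=r_0/(2n)$. By A.2, $\omega_E(z')\le\omega+2/n$. Now A.1 and $\varepsilon\ge L^{-n}$ give
$$1\le(L+2)\Gamma\varepsilon^{-\omega-2/n}\le\frac{L+2}{3L}<1,$$
a contradiction.

Approximating a point of $\mathcal K\cap\mathcal B$ by a finite convex combination gives (8) for $j<n$, together with the bound on the sum. For $j\ge n$, we have $|m_j|\le1\le\varepsilon L^j$. This proves the claim.

**Step 2: two MDPs.** A state is a triple $(k,v,g)$. Here $k$ indexes a mode from Step 1, $v\in\{1,i,-1,-i\}$, and $g$ belongs to the group attached to $z_k$. Let $\nu$ draw $k$ with probability $a_k$, and then draw $v$ and $g$ independently and uniformly.

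Put $y(k,v,g)\doteq v\chi_k(g)$. Then $|y|=1$ and $\mathbb E_\nu[y|k]=\mathbb E_\nu[y^2|k]=0$. Define the probability distributions
$$\nu_\pm\doteq\nu\cdot\big(1\pm\tfrac12\mathrm{Re}(\bar u_ky)\big).$$

There are two actions. The action `reset` gives reward zero and draws the next state from $\nu_\pm$. This is the only difference between the two MDPs. The action `go` does one of three things:

- With probability $1-\eta$, it moves $g$ by the walk attached to $z_k$ and gives reward zero.
- With probability $\eta(1-\ell)$, it keeps the state and gives reward zero.
- With probability $\xi$, it *emits* a reward in $\{-1,1\}$ with mean $\mathrm{Re}\,y$, and independently draws the next state from $\nu$.

The target policy always takes `go`. The behavior policy takes `go` with probability $\beta$. The initial state has law $\nu$.

Assumptions 4.2 and 4.3 are immediate. Resets give $\|P_\mu^u(s,\cdot)-d_\mu\|_1\le2\beta^u$, which proves Assumption 4.1. The matrix $P_\pi$ has positive entries and stationary distribution $\nu$. Also,
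$$d_\mu^\top=(1-\beta)\,\nu_\pm^\top(I-\beta P_\pi)^{-1}. \tag{9}$$
Since $\frac12\nu\le\nu_\pm\le\frac32\nu$, this proves (ii).

For any function $\theta$ of $k$,
$$P_\pi(\theta y)=\Lambda(z_k)\,\theta y,\qquad P_\pi^*(\theta y)=\overline{\Lambda(z_k)}\,\theta y .$$
For a real polynomial $q$, the density of $q(P_\pi^\top)\nu_\pm$ with respect to $\nu$ is therefore
$$q(1)\pm\tfrac12\mathrm{Re}\big(q(\overline{\Lambda(z_k)})\,\bar u_ky\big).$$
Its modulus is at most $\frac32\|q\|_E$. By (9), $q(P_\pi^\top)d_\mu$ is the image of $q(P_\pi^\top)\nu_\pm$ under a stochastic matrix. Assumption 4.4 follows, which completes (i).

**Step 3: the values differ.** We have $r_\pi=\xi\,\mathrm{Re}\,y$. The moments of $y$ give $\nu_\pm^\top P_\pi^jr_\pi=\pm\xi m_j/4$. Using (9) and partial fractions, $w_*=d_\mu^\top v_\pi$ equals $\pm w^\circ$, where
$$w^\circ\doteq\frac{\xi(1-\beta)}{4(\gamma-\beta)}\Big(\gamma\sum_j\gamma^jm_j-\beta\sum_j\beta^jm_j\Big).$$
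Note that $\beta<\gamma$. By (8), $|\sum_j\beta^jm_j|\le2\kappa\varepsilon\le\Gamma/4$. Hence
$$w^\circ\ge\frac{\xi(1-\beta)\Gamma}{16}\ge\frac{T^{-\omega/2}}{C\ln T}. \tag{10}$$

**Step 4: the actions and rewards are nearly indistinguishable.** Call a `go` step *silent* if it does not emit. The step types (reset, silent, emitting) are independent and identically distributed, with the same law in both MDPs. The state is redrawn at every reset and emission. Given the types, the emitted rewards are therefore independent.

If the previous redraw was an emission or the initialization, the reward has mean zero in both MDPs. If it was a reset, followed by $j$ silent steps, the mean is
$$\pm b_j,\qquad b_j\doteq\frac{m_j}{4(1-\xi)^j}.$$
This is because a silent step multiplies the expectation of $y$ by $\Lambda(z_k)/(1-\xi)$. Since $|m_j|\le(1-\xi)^j$, we have $|b_j|\le1/4$. The Kullback–Leibler divergence between the two reward laws is
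$$b_j\ln\frac{1+b_j}{1-b_j}\le3b_j^2 .$$

The expected number of such patterns is at most $T\beta^{j+1}(1-\xi)^j\xi$. The divergence between the two laws of all actions and rewards is thus at most
$$\frac{3T\xi}{16}\sum_{j\ge0}\frac{\beta^{j+1}m_j^2}{(1-\xi)^j}.$$
For $j<n$, we have $(1-\xi)^{-j}\le4/3$, so (8) bounds each summand by $16\varepsilon^2/3$. The summands with $j\ge n$ total at most $\beta^{n+1}/(1-\beta)\le\varepsilon^2/(L^2-1)$. The divergence is therefore at most
$$\xi n+\frac{3\xi}{16(L^2-1)}\le\frac14 .$$
By Pinsker's inequality, the total variation distance is below $0.36$.

**Step 5: hiding the states.** Attach to each state a tag in $\{1,\dots,10T^2\}$, drawn independently and uniformly at every time. Then relabel the enlarged state space by a uniformly random permutation. For each permutation, properties (i) and (ii) and the value $w_*$ are unchanged.

With probability at least $0.9$, the $T+1$ observed tags are distinct. This event is independent of the untagged process. On this event, the observed labels form a uniformly random sequence of distinct labels, independent of the actions and rewards. The two mixtures over permutations therefore have total variation distance below $1/2$.

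Every rule for guessing the sign of $w_*$ then errs with probability at least $1/4$ on some MDP in these mixtures. If $\hat w$ is zero or has the wrong sign, then $|\hat w-w_*|\ge w^\circ$. Together with (10), this proves (iii). ∎

### B.7 Proof of Lemma 8

For (i), Cauchy–Schwarz and A.4 give
$$\|q(P_\pi^\top)d\|_1=\max_{\|y\|_\infty\le1}\langle d/\nu,\ q(P_\pi)y\rangle_\nu\le(1+\sqrt2)\,\|d/\nu\|_\nu\,\|q\|_E .$$

For (ii), $W(P_\pi)=1-h+hW(P)$, so it suffices to treat $P$. Since $P$ is a contraction in $L^2(\nu)$, $W(P)$ lies in the unit disk. This settles the case $\sigma=1$.

Otherwise, let $Q^\pm(s,s')\doteq\nu(s)(P(s,s')\pm P^*(s,s'))/2$. The matrix $Q^+$ is symmetric and $Q^-$ is antisymmetric. Take $\|y\|_\nu=1$ and write $\langle Py,y\rangle_\nu=u+iv$. Abbreviate $y(s),y(s')$ by $y,y'$. Summing over pairs of states,
$$\sum Q^+|y\mp y'|^2=2(1\mp u),\qquad v=\sum Q^-\,\mathrm{Im}(\bar yy').$$
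The definition of $\sigma(P)$ gives $\sum_{s'}(Q^-)^2/Q^+\le\sigma^2\nu(s)/2$. By symmetry,
$$\sum\frac{(Q^-)^2}{Q^+}|y\pm y'|^2\le2\sigma^2 .$$
Since $|\mathrm{Im}(\bar yy')|\le\frac12|y-y'||y+y'|$, Cauchy–Schwarz gives $v^2\le\sigma^2(1\mp u)$ for both signs. Hence $v^2\le\sigma^2(1-|u|)\le\sigma^2(1-u^2)$. ∎

### B.8 Proof of Theorem 9

The map
$$\zeta\mapsto1-h+\frac h2\Big((1+\sigma)\zeta+\frac{1-\sigma}\zeta\Big)$$
sends $|\zeta|>1$ conformally onto the exterior of $E_{h,\sigma}$. Let $g(z)\doteq\ln|\zeta(z)|$. This function is harmonic outside $E_{h,\sigma}$ and vanishes on its boundary. The maximum principle gives
$$\frac{g(z_0)}{\max_{|z|=L}g}\le\omega\le\frac{g(z_0)}{\min_{|z|=L}g}.$$

The level set $g=t$ is an ellipse centered at $1-h$, with semiaxes $h(\cosh t+\sigma\sinh t)$ and $h(\sinh t+\sigma\cosh t)$. Both lie between $h\sinh t$ and $he^t$. On $|z|=L$, it follows that
$$\ln\Big(1+\frac{L-1}h\Big)\le g\le\ln\Big(1+\frac{2(L+1)}h\Big).$$
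Both bounds are of order $\ln(2/h)$.

The value $t=g(z_0)$ solves
$$\cosh t-1+\sigma\sinh t=\frac1{h(H-1)}\le2 .$$
Thus $t\le2$ and $t^2+\sigma t\asymp1/(hH)$. Equivalently, $1/t\asymp\sqrt{hH}+\sigma hH$. This proves the estimate of $\omega$.

For the last claim, use different walks in Section B.6. Take the walks on $\mathbb Z/N$, $N\ge3$, that add $\pm1$ with probabilities $(1\pm\sigma)/2$. Their eigenvalues are $\cos\theta+i\sigma\sin\theta$ with $\theta\in2\pi\mathbb Q$, and these are dense in $\partial E_{1,\sigma}$. Their squared irreversibility is $2\sigma^2$.

The other two components of `go` are reversible with respect to $\nu$. The function $(a-b)^2/(a+b)$ is jointly convex, so $\sigma(P_\pi)^2\le2\sigma^2$. Adding tags does not change this quantity. ∎

### B.9 Proof of Proposition 10

The states are $1$ and $2$, with features $1/2$ and $1$ and zero rewards. The action `reset` leads to state $1$. The action `go` switches the state with probability $a\doteq2(1-\gamma)/\gamma\le1$. The target always takes `go`, and the behavior takes it with probability $L^{-2}$.

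The target chain is symmetric, so Lemma 8 gives Assumption 4.4 with $B\le3\sqrt2$. Resets give Assumption 4.1, and the other two assumptions are immediate.

Normalize $\mathbb EF_t=1$ and set $f_2\doteq\mathbb E[F_t\mathbf 1\{S_t=2\}]$. The coefficient of $w$ in the expected update is
$$(1-f_2)\,\frac{\gamma a-(1-\gamma)}4-f_2\Big(1-\gamma+\frac{\gamma a}2\Big)=\frac{(1-\gamma)(1-9f_2)}4 .$$
Stability therefore requires $f_2\ge1/9$.

Let $J$ be the number of steps since the last reset. It is a function of the past ratios. Given those ratios, state $2$ has probability at most $aJ$. Since $F_t\ge0$, we get $f_2\le a\,\mathbb E[F_tJ]$.

The variable $J$ is geometric, with $\mathbb E[L^J]=1+1/L\le2$. Apply Jensen's inequality under the probability measure with density $F_t$, and then Cauchy–Schwarz:
$$L^{\mathbb E[F_tJ]}\le\big(\mathbb E[F_tL^{J/2}]\big)^2\le2\,\mathbb EF_t^2 .$$
Finally, $\mathbb E[F_tJ]\ge1/(9a)=(H-1)/18$. ∎

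### B.10 Proof of Corollary 11

For each policy, apply Corollary 6 with $x\equiv1$, one shape and confidence level $\delta/|\mathcal P|$. Select the policy with the largest estimate. A union bound gives the first claim.

For the converse, use the MDPs of Section B.6, with the policies "always `go`" and "always `reset`". Their values are $\pm w^\circ$ and $0$. The ratio for the second policy has second moment $1/(1-\beta)\le L^2$. Its transition matrix $P$ satisfies
$$q(P^\top)d_\mu=q(1)\nu_\pm+q(0)(d_\mu-\nu_\pm).$$
Since $0\in E$ and $\|d_\mu-\nu_\pm\|_1\le1$, Assumption 4.4 holds with $B=2$.

Selecting the better policy amounts to guessing the sign of $w_*$. Step 5 of Section B.6 and (10) complete the proof. ∎
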